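# Absorbing Initial Guessing Bias: What a Biased Start Costs in Training

Claude

*Autonomous unpublished manuscript*

## Abstract

An untrained network can assign almost all inputs to one class. Experiments show that training stalls until this *Initial Guessing Bias* (IGB) is absorbed, but the cost of the delay has not been determined. We determine it for infinitely wide ReLU networks trained by mini-batch SGD on the cross-entropy, when depth or an input offset produces a bias of level $\gamma$. With a large batch size $B$ and the best constant learning rate, absorption takes order $\sqrt{\gamma/B}$ steps. Before order $\sqrt\gamma$ steps, every schedule that rises and then falls learns at best a class-mean rule, which can be almost useless. In contrast, a schedule with restarts approaches the Bayes loss in $O(\log\gamma\,\log\log\gamma)$ steps, and no schedule learns anything in $o(\log\gamma)$ steps. We also prove that a finite network with one hidden layer can remove the bias from its own hidden nodes when the learning rate is large.

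## 1 Introduction

Architecture, data preprocessing and learning-rate schedule are usually chosen separately. Francazi, Lucchi and Baity-Jesi (2024) showed that the first two can make an untrained classifier predict a single class on nearly all of its data. They observed that training needs longer to absorb this bias as its level $\gamma$ grows. They left open how the delay depends on $\gamma$, and what it means for learning.

We answer these questions in the infinite-width limit, and the answer depends on the third design choice. ***Under any schedule made of a warm-up and a decay, IGB costs a power of $\gamma$. With restarts, it costs little more than $\log\gamma$.*** Our contributions are the following.

- **The absorption time.**
  - Mini-batch noise recreates the bias at every step.
  - No constant learning rate and no warm-up absorbs it in fewer than order $\sqrt{\gamma/B}$ steps, and this order is attained.
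- **The best loss reachable within a given time.** We compute it for each task in our setting and for three classes of schedules.
  - Warm-up and decay reach exactly the loss of a class-mean rule, and cannot improve on it before order $\sqrt\gamma$ steps.
  - Restarts approach the Bayes loss in a time that is optimal up to a factor $\log\log\gamma$.
  - For a network of depth $L$, these times are $L$ and $\log L\,\log\log L$.
- **Absorption in the hidden layer.** At finite width, a large constant learning rate reduces the level of IGB itself from $\gamma$ to order $(\log\gamma)^4$ in order $\log\gamma$ steps.

## 2 Related work

### 2.1 Bias effects at initialization

Bassi et al. (2025) connect IGB to mean-field phase diagrams. They find that the most trainable initializations are strongly biased, and observe that this bias is transient. We quantify the transient.

Uncentered inputs have long been known to create an outlying Hessian eigenvalue, which limits the stable learning rate (LeCun et al., 1991). Depth has a similar effect, because the tangent kernel of a deep ReLU network becomes nearly constant off the diagonal (Xiao et al., 2020; Huang et al., 2020). Such stability arguments do not settle our question. The cross-entropy has bounded gradients, and training on it can succeed far above the stability threshold (Wu et al., 2024; Tarmoun et al., 2026). Our lower bounds allow learning rates of any size.

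### 2.2 Properties of learning-rate schedules

Restarts were proposed by Loshchilov and Hutter (2017). Alternating long and short steps is known to exploit a gap in the Hessian spectrum (Oymak, 2021; Goujaud et al., 2022; Kelner et al., 2022). Our fast schedule combines this idea with geometric step decay (Davis et al., 2019).

The main novelty is the converse. For gradient descent on a quadratic, the order of the steps does not affect the result, so a decreasing schedule does as well as a cyclic one. We show that under IGB the order is decisive. The class-mean rule that appears in our analysis is the solution of the unhinged loss of van Rooyen et al. (2015). The shrinking of weights behind our finite-width result is related to the catapult mechanism (Lewkowycz et al., 2020).

## 3 Preliminaries

**Tasks.** An input $\xi$ has a bounded density on the unit sphere of $\mathbb R^d$, with $d\ge4$. Its label $y$ takes $N_C\ge2$ values, with conditional probabilities $q(\xi)\in\mathbb R^{N_C}$. We assume that $q$ is not constant and that $q_c(\xi)\ge q_*>0$ for all $c$ and $\xi$.

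**Two kinds of averages.** We write $\langle\cdot\rangle$ for the average over inputs and $\|\cdot\|$ for the corresponding $L^2$ norm. The symbols $\mathbb E$ and $\mathbb P$ refer to the initialization and the batches. The class proportions are $\bar q=\langle q\rangle$.

**Networks.** We feed $(\xi,K)/\sqrt{1+K^2}$ to a ReLU perceptron with $L$ hidden layers and no bias weights. We consider two of the routes to strong IGB found by Francazi et al. (2024):

- *Depth:* $K=0$ and $L\to\infty$.
- *Offset:* $L\ge1$ is fixed and $K\to\infty$.

Except in Sec. 5.3, the model is the standard infinite-width limit in the tangent-kernel parametrization (Jacot et al., 2018; Lee et al., 2019). If $\theta_0$ is the angle between two network inputs, set $\Theta_0=\cos\theta_0$ and

$$
\cos\theta_{l+1}=\frac{\sin\theta_l+(\pi-\theta_l)\cos\theta_l}{\pi},\qquad
\Theta_{l+1}=\Big(1-\frac{\theta_l}{\pi}\Big)\Theta_l+\cos\theta_{l+1}. \tag{1}
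$$

The coordinates of the initial output $O_0$ are independent centered Gaussian fields with covariance $\cos\theta_L$. The level of IGB is the variance ratio

$$
\gamma=\frac{\langle\cos\theta_L\rangle}{\langle1-\cos\theta_L\rangle},
$$

where the averages are over two independent inputs. Only differences between outputs matter, so we project all outputs onto the sum-zero subspace of $\mathbb R^{N_C}$.

**Training.** Let $p$ be the softmax. Each step uses $B$ fresh examples:

$$
O_{t+1}=O_t-\frac{\eta_t}{B}\sum_{i=1}^B\Theta_L(\cdot,\xi_{t,i})\,r_{t,i},\qquad r_{t,i}=p(O_t(\xi_{t,i}))-e_{y_{t,i}}. \tag{2}
$$

A *schedule* is a deterministic sequence $\eta_t\ge0$. It may depend on the task, on $\gamma$ and on $B$. It is *unimodal* if it is first non-decreasing and then non-increasing. Any warm-up followed by step, linear or cosine decay is unimodal.

**Observables.** The fraction of inputs assigned to class $c$ at time $t$ is $G_c(t)$. For balanced classes, the accuracy exceeds chance by at most $1-\max_cG_c(t)$. The population cross-entropy is

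$$
\mathcal L(O)=\Big\langle\log\sum_ce^{O_c}-q\cdot O\Big\rangle .
$$

Constants $c,C>0$ depend only on the task and, in the offset regime, on $L$. We always take $\gamma$ sufficiently large.

## 4 Regeneration of IGB: a first insight into the phenomenon

The analysis of (2) uses the architecture only through the following lemma, proved in App. B.

**Lemma 4.1.** *In both regimes, $\Theta_L=\Gamma(1+\varepsilon k_\varepsilon)$ with $\Gamma>0$ and $\varepsilon\asymp\gamma^{-1/2}$, and the following hold.*

*(a) We have $\Theta_L(\xi,\xi)\le C\Gamma$ and $\sup_\xi\|k_\varepsilon(\cdot,\xi)\|\le C$. The kernel $k_\varepsilon$ converges in $L^2$ to a kernel $k$.*

*(b) The integral operator $\mathcal K$ of $k$ satisfies $\langle g\cdot\mathcal Kg\rangle>0$ for every nonzero $g$ with $\langle g\rangle=0$.*

*(c) We have $O_0=m_0+\varepsilon s_0$, where $m_0=\langle O_0\rangle$ and $\mathbb E\|s_0\|^2\le C$. Differences of distinct coordinates of $m_0$ are centered Gaussians with variance in $[1,2]$.*

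**Two time scales.** Put $\lambda_t=\Gamma\eta_t$, and let $\hat r_t$ be the mean residual of batch $t$. Then $O_t=m_t+\varepsilon s_t$, where

$$
m_{t+1}=m_t-\lambda_t\hat r_t,\qquad
s_{t+1}=s_t-\frac{\lambda_t}{B}\sum_ik_\varepsilon(\cdot,\xi_{t,i})\,r_{t,i}. \tag{3}
$$

The vector $m_t$ is common to all inputs, and only $\varepsilon s_t$ distinguishes between them. At a constant rate $\lambda$, each batch adds noise of size $\lambda/\sqrt B$ to $m_t$, whereas $t$ steps change $\varepsilon s_t$ by order $\varepsilon\lambda t$ at most. The learning rate cancels from this comparison.

**What a biased network learns.** While $m_t$ dominates, the prediction hardly depends on the input. Every useful update then points along the same function,

$$
H=\mathcal K(q-\bar q).
$$

This is the Hebbian, or class-mean, score. Its coordinate $H_c(\xi)$ is $\bar q_c$ times the excess of the mean similarity of $\xi$ to class $c$ over its mean similarity to all the data. We obtain three benchmarks:

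$$
\mathcal L_{\rm const}=\min_m\mathcal L(m),\qquad
\mathcal L_{\rm Hebb}=\min_{m,\ a\ge0}\mathcal L(m+aH),\qquad
\mathcal L_{\rm Bayes}=\min_O\mathcal L(O),
$$

where $m$ ranges over constant vectors. Lemma 4.1(b) gives $\langle(q-\bar q)\cdot H\rangle>0$. Hence $H$ is not constant, and $\mathcal L_{\rm Hebb}<\mathcal L_{\rm const}$.

## 5 IGB: persistence and absorption

The derivation has three steps.

- (A) Batch noise keeps the coordinates of $m_t$ apart, unless the previous step was very small (App. C.1).
- (B) In a unimodal schedule, the steps that escape (A) carry a negligible share of the total learning rate (App. C.2).
- (C) Geometric decay rebalances the classes, after which one long step acts as an unbiased gradient step (App. D).

### 5.1 The absorption time

**Theorem 5.1.**

*I. For every non-decreasing schedule and all $B,T\ge1$,*

$$
\mathbb E\big[1-\max_cG_c(T)\big]\le C\Big[\big(T\sqrt{B/\gamma}\big)^{1/4}+B^{-1/2}\Big].
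$$

*II. Suppose the classes are balanced. There is $B_0$ such that, for each $B\ge B_0$ and all large $\gamma$, the constant rate $\eta=1/\Gamma$ gives $\mathbb E[1-\max_cG_c(t)]\ge c$ at some time $t\le C\sqrt{\gamma/B}$.*

For a deep network, the plateau at chance accuracy therefore lasts at least order $L/\sqrt B$ steps, whatever constant rate is used.

### 5.2 Conditions for fast learning

**Theorem 5.2 (Main result).** *In both regimes and for every task, the best loss reachable within $T=T(\gamma)$ steps is as follows.*

| Schedules | $1\ll T\ll\log\gamma$ | $\log\gamma\log\log\gamma\ll T\ll\sqrt\gamma$ | $T\gg\sqrt\gamma$ |
|---|---|---|---|
| Non-decreasing | $\mathcal L_{\rm const}$ | $\mathcal L_{\rm const}$ | $\mathcal L_{\rm Bayes}$ |
| Unimodal | $\mathcal L_{\rm const}$ | $\mathcal L_{\rm Hebb}$ | $\mathcal L_{\rm Bayes}$ |
| Arbitrary | $\mathcal L_{\rm const}$ | $\mathcal L_{\rm Bayes}$ | $\mathcal L_{\rm Bayes}$ |

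*An entry $\ell$ has the following meaning. For every $\delta>0$ there is $B_0$ such that, for each fixed $B\ge B_0$ and all large $\gamma$:*

- *every schedule in the class with at most $T$ steps ends with loss at least $\ell-\delta$, with probability at least $1-\delta$;*
- *some such schedule ends with loss at most $\ell+\delta$, with probability at least $1-\delta$.*

The gap in the middle column is positive unless $q=p(m+aH)$ for some $m$ and $a$. It can cover almost the whole range of the loss.

**Proposition 5.3.** *For every $\delta>0$ there is a balanced binary task with $\mathcal L_{\rm Bayes}\le\delta$ and $\mathcal L_{\rm Hebb}\ge\log2-\delta$.*

On this task, a depth-$L$ network learns almost nothing in $o(L)$ steps under any warm-up and decay. With restarts, it nearly solves the task in $O(\log L\,\log\log L)$ steps.

### 5.3 Absorption at finite width

In the limit (2) the hidden features do not move, so the source of IGB is never removed. A finite network can remove it. Take two classes and the single logit

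$$
f(\xi)=\sum_{j=1}^Na_jh_j(\xi),\qquad h_j(\xi)=(Kw_j+v_j\cdot\xi)_+ .
$$

Use Kaiming initialization, with $a_j\sim\mathcal N(0,2/N)$ and $(w_j,v_j)\sim\mathcal N(0,\frac2{d+1}I)$. Train all weights by SGD on the logistic loss. The level of IGB that a fresh random output layer would have at time $t$ is

$$
\gamma_t=\frac{\sum_j\langle h_j\rangle^2}{\sum_j\|h_j-\langle h_j\rangle\|^2}.
$$

**Theorem 5.4.** *Fix $B\ge1$ and $\kappa\in(0,\frac12]$. Let $N\ge K^2$, and use the constant learning rate $\kappa/K$. With probability tending to one as $K\to\infty$, we have $\gamma_0\asymp K^2$, and there is a time $t_*\asymp\log\gamma_0$ such that*

$$
\gamma_t\asymp\gamma_0\prod_{s<t}(1-\kappa^2\hat r_s^2)\quad\text{for all }t\le t_*,\qquad \gamma_{t_*}\asymp(\log\gamma_0)^4 .
$$

*The implied constants may also depend on $B$ and $\kappa$.*

Each imbalance $\hat r_s$ between predictions and labels thus shrinks the means of the hidden nodes, and the network nearly centers its own inputs. The proof is in App. E.

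## 6 Discussion

IGB affects training through two mechanisms. First, the nearly constant kernel that accompanies the initial bias turns batch noise into a new bias at every step. Second, a biased network makes nearly the same prediction on every input, so its updates cannot single out the examples that are hard.

Decaying the learning rate stops the first mechanism. By then, however, the steps are too short to refine the class-mean rule. A restart takes a long step at the moment when the classes are balanced. For model selection, this means that a short run with a decaying rate can show balanced predictions and a lower loss while measuring only the quality of the class means.

## Impact statement

This work is theoretical. It identifies conditions under which a briefly trained classifier still predicts a single class, which may help in auditing models selected from short runs.

# Appendix

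## A Notation

We write $\mathcal K_\varepsilon$ for the integral operator of $k_\varepsilon$, and set

$$
\Lambda_t=\sum_{j<t}\lambda_j,\qquad u_t=\varepsilon s_t,\qquad g_t=p(O_t)-q,\qquad \operatorname{gap}(m)=\min_{c\ne c'}|m_c-m_{c'}|.
$$

Residuals have norm at most $\sqrt2$. By (3) and Lemma 4.1(a),

$$
|m_{t+1}-m_t|\le\sqrt2\,\lambda_t,\qquad \|s_{t+1}-s_t\|\le C\lambda_t. \tag{4}
$$

The loss $\mathcal L$ is convex and $\sqrt2$-Lipschitz on $L^2$. Its gradient $p(O)-q$ is $1$-Lipschitz. Since outputs sum to zero,

$$
\mathcal L(O)\ge q_*\big\langle\max_cO_c-\min_cO_c\big\rangle\ge2c_0\langle|O|\rangle \tag{5}
$$

for some $c_0\in(0,1]$. In particular, the minimum defining $\mathcal L_{\rm Hebb}$ is attained at some $a_*>0$.

A quantity is *negligible* if it tends to zero in probability when first $\gamma\to\infty$ and then $B\to\infty$, uniformly over the schedules considered.

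## B Structure of the kernel: proof of Lemma 4.1

**Offset.** We have $\theta_0=|\xi-\xi'|/K+O(K^{-3})$. For fixed $L$, recursion (1) gives

$$
\theta_l=\theta_0+O(\theta_0^2),\qquad \Theta_L=L+1-\frac{L(L+1)}{2\pi}\theta_0+O(\theta_0^2).
$$

Take $\Gamma=L+1$ and $\varepsilon=1/K$. Then $\gamma\asymp K^2$, and (a) holds with $k=-\frac L{2\pi}|\xi-\xi'|$. As a function of $\rho=\xi\cdot\xi'$, this kernel has positive Taylor coefficients of every order $j\ge1$.

**Depth.** The map $\theta_l\mapsto\theta_{l+1}$ is increasing, lies strictly below the identity on $(0,\pi]$, and sends $\pi$ to $\pi/2$. It is analytic at zero, with expansion $\theta-\theta^2/(3\pi)+O(\theta^3)$. Hence $\nu_l=3\pi/\theta_l$ satisfies

$$
\nu_{l+1}=\nu_l+1+b\theta_l+O(\theta_l^2) \tag{6}
$$

for an absolute constant $b$, and its increments lie between two positive constants. Thus $\theta_L\le C/L$ and $L\theta_L\to3\pi$ whenever $\theta_0>0$. This gives $\gamma\asymp L^2$.

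Put $E_l=\Theta_l-\nu_l/4$. By (1) and (6),

$$
E_{l+1}=\Big(1-\frac{\theta_l}\pi\Big)E_l+\frac{\theta_l}\pi\Big(-\frac{\pi b}4+O(\theta_l)\Big).
$$

This is a convex combination, so $|E_l|\le C/\theta_0$. Since $\sum_l\theta_l=\infty$, we also have $E_l\to-\pi b/4$.

Let $\nu_l^*$ be the sequence started from $\theta_0=\pi/2$, and put $\nu^*_{-1}=3$. Choose $j\ge-1$ with $\nu_j^*\le\nu_0<\nu_{j+1}^*$. Then $j\le C/\theta_0$, and monotonicity gives $\nu^*_{l+j}\le\nu_l\le\nu^*_{l+j+1}$. Therefore $|\nu_l-\nu_l^*|\le C/\theta_0$. By (6), the increments of this difference are $O(l^{-2})$ for fixed $\theta_0$, so the difference converges.

Let $\Gamma\sim L/4$ be the value of $\Theta_L$ at $\theta_0=\pi/2$, and take $\varepsilon=1/\Gamma$. We have shown that

$$
|k_\varepsilon|=|\Theta_L-\Gamma|\le C/\theta_0,\qquad k_\varepsilon\to k=\tfrac14\lim_l(\nu_l-\nu_l^*).
$$

The function $\theta_0^{-2}$ is integrable on the sphere because $d\ge4$. Also $\Theta_L(\xi,\xi)=L+1$. Dominated convergence now gives (a).

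Let $F$ be the map $\cos\theta_l\mapsto\cos\theta_{l+1}$. Its Taylor coefficients are nonnegative, and they are positive at order one and at every even order. Since $F'(\cos\theta)=1-\theta/\pi$, the kernel $k_\varepsilon$ is a power series in $\rho$ with nonnegative coefficients. These series are locally bounded on the unit disc, so $k(\rho)=\sum_{j\ge1}c_j\rho^j$ with $c_j\ge0$.

By construction, $k\circ F=k+\frac14$. Thus $k$ is unbounded near $1$, and $c_j>0$ for some $j\ge2$. Every coefficient of the power $F(\rho)^j$ is positive. The same identity therefore shows that all $c_j$ are positive.

**Both regimes.** For a scalar function $g$ with $\langle g\rangle=0$,

$$
\langle g\,\mathcal Kg\rangle=\sum_{j\ge1}c_j\,\big|\langle g\,\xi^{\otimes j}\rangle\big|^2 .
$$

Termwise integration is justified because $\sum_jc_j|\rho|^j\le C/\min(\theta_0,\pi-\theta_0)$ is square integrable. If the sum vanishes, then $g$ is orthogonal to all polynomials, so $g=0$. This proves (b).

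Before the sum-zero projection, the coordinates of $m_0$ are independent with variance $\gamma/(1+\gamma)$. Each coordinate of $O_0-m_0$ has mean squared norm $1/(1+\gamma)$. This proves (c). ∎

## C Persistence of IGB

### C.1 Batch noise separates the classes

**Lemma C.1.** *For $x\ge0$,*

$$
\mathbb P(\operatorname{gap}(m_t)\le x)\le C(x+\Lambda_t). \tag{7}
$$

*For every $j<t$ with $\lambda_j>0$,*

$$
\mathbb P(\operatorname{gap}(m_t)\le x)\le C\Big[\frac{\sqrt B}{\lambda_j}\Big(x+\sum_{j<i<t}\lambda_i\Big)+B^{-1/2}\Big]. \tag{8}
$$

*Proof.* Inequality (7) follows from (4) and Lemma 4.1(c).

For (8), fix $c\ne c'$ and condition on everything before step $j$. The variables $(r_{j,i})_c-(r_{j,i})_{c'}$ are i.i.d. and bounded by $2$. Their variance is at least $2q_*$, as one sees by also conditioning on the input. By the Berry–Esseen theorem, their mean lies in a given interval of length $z$ with probability at most $C(\sqrt Bz+B^{-1/2})$. Bound the later steps by (4), and sum over the pairs $c,c'$. ∎

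Define

$$
D_t=\mathbb E\min\Big(1,\frac{\|u_t\|}{\operatorname{gap}(m_t)}\Big),
$$

where the minimum is $1$ if the gap vanishes. By (4), for every $R\ge1$,

$$
D_t\le\mathbb P\big(\operatorname{gap}(m_t)\le R\varepsilon(1+\Lambda_t)\big)+C/R. \tag{9}
$$

**Lemma C.2.** *We have $\mathbb E[1-\max_cG_c(t)]\le2D_t$ and $\mathbb E\|p(O_t)-p(m_t)\|\le CD_t$. If $D_t$ is negligible, then so is $(\mathcal L_{\rm const}-\mathcal L(O_t))_+$.*

*Proof.* The prediction at $\xi$ is $\arg\max m_t$ unless $2|u_t(\xi)|\ge\operatorname{gap}(m_t)$. Markov's inequality gives the first claim.

The second claim follows from $|p(m+v)-p(m)|\le C|v|/\operatorname{gap}(m)$. This is immediate if $|v|\ge\operatorname{gap}(m)/4$. Otherwise, one coordinate leads by at least $\operatorname{gap}(m)/2$ along the whole segment from $m$ to $m+v$. On that segment the Jacobian of $p$ has norm at most $Ce^{-\operatorname{gap}(m)/2}\le C/\operatorname{gap}(m)$.

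For the last claim, $\|u_t\|/|m_t|$ is negligible. On the event $\mathcal L(O_t)\le\mathcal L_{\rm const}$, inequality (5) then forces $|m_t|\le C$. So $O_t$ is within a negligible distance of a constant. ∎

Fix $T$, and put

$$
\zeta=(\varepsilon T\sqrt B)^{1/4},\qquad \Delta=\zeta+B^{-1/2}.
$$

We may assume $\zeta<1$. Call a time $t\le T$ *covered* if $\Lambda_t\le\zeta$ or $\lambda_{t-1}\ge\zeta\Lambda_t/T$.

**Lemma C.3.** *If $t$ is covered, then $D_t\le C\Delta$.*

*Proof.* Use (9) with $R=1/\zeta$. If $\Lambda_t\le\zeta$, apply (7) and $\varepsilon\le\zeta^4$. Otherwise $1+\Lambda_t\le2\Lambda_t/\zeta$. Then (8), with $j=t-1$, bounds the probability in (9) by $C(\varepsilon T\sqrt B/\zeta^3+B^{-1/2})=C\Delta$. ∎

**Proof of Theorem 5.1.I.** A non-decreasing schedule has $\lambda_{T-1}\ge\Lambda_T/T$, so $T$ is covered. Apply Lemmas C.2 and C.3. ∎

These two lemmas also give the lower bounds $\mathcal L_{\rm const}$ in the first row of Theorem 5.2.

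### C.2 Unimodal schedules learn only class means

Put $\bar k=\mathcal K_\varepsilon1$, $H_\varepsilon=\mathcal K_\varepsilon(q-\bar q)$ and $z_t=s_t-\bar k\,m_t$. By (3), the conditional mean of $z_{t+1}-z_t$ is

$$
-\lambda_t\mathcal K_\varepsilon(g_t-\langle g_t\rangle)=\lambda_tH_\varepsilon-\lambda_t\mathcal K_\varepsilon\big(p(O_t)-\langle p(O_t)\rangle\big).
$$

The fluctuation around this mean has expected norm at most $C\lambda_t/\sqrt B$. Summing over $t$, and writing $a=\varepsilon\Lambda_T$, we obtain for every schedule

$$
u_T=a(H_\varepsilon+\mathcal E)+\varepsilon\bar k\,m_T+\varepsilon z_0, \tag{10}
$$

where

$$
\mathbb E\|\mathcal E\|\le C\sum_{t<T}\frac{\lambda_t}{\Lambda_T}\,\mathbb E\|p(O_t)-p(m_t)\|+CB^{-1/2}. \tag{11}
$$

If $\Lambda_T=0$, we set $\mathcal E=0$.

**Lemma C.4.** *For a unimodal schedule, $\mathbb E\|\mathcal E\|\le C\Delta$.*

*Proof.* If $t$ is not covered, then $\lambda_{t-1}<\zeta\Lambda_t/T\le\max_{j<t}\lambda_j$. The peak has therefore passed, and $\lambda_t\le\lambda_{t-1}\le\zeta\Lambda_T/T$. So the uncovered times have total weight at most $\zeta$ in (11). Lemmas C.2 and C.3 control the covered times. ∎

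**The lower bound $\mathcal L_{\rm Hebb}$.** Let $T\ll\sqrt\gamma$. Then $\|\mathcal E\|$, $\varepsilon\|z_0\|$, $\varepsilon\|s_0\|$ and $\|H_\varepsilon-H\|$ are negligible. We need only consider the event $\mathcal L(O_T)\le\mathcal L_{\rm const}$.

On this event, (5) gives $\langle|O_T|\rangle\le C$, and (4) gives $|m_T|\le C(1+a)$. By (10), the ratio

$$
\frac{\|O_T-m_T-aH\|}{1+a}
$$

is negligible. Since $H$ is not constant, $\langle|m_T+aH|\rangle\ge ca$. It follows that $a\le C$. Hence $O_T$ is within a negligible distance of $m_T+aH$, whose loss is at least $\mathcal L_{\rm Hebb}$. ∎

### C.3 Arbitrary schedules need logarithmic time

Let $T\ll\log\gamma$. Use (9) with $R=\sqrt B$, and define

$$
x_t=\sqrt B\,\varepsilon(1+\Lambda_T)+\sum_{t\le i<T}\lambda_i .
$$

If $\lambda_j\ge Bx_{j+1}$ for some $j$, then (8) gives $D_T\le CB^{-1/2}$.

Otherwise $x_j\le(1+B)x_{j+1}$ for all $j$, so

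$$
\Lambda_T\le x_0\le(1+B)^T\sqrt B\,\varepsilon(1+\Lambda_T).
$$

For fixed $B$, this forces $\Lambda_T\to0$. Then (7) gives $D_T\le CB^{-1/2}+o(1)$.

In both cases, Lemma C.2 proves the lower bounds in the first column of Theorem 5.2. The lower bound $\mathcal L_{\rm Bayes}$ always holds, so all lower bounds in the table are proved. ∎

## D Absorption of IGB

### D.1 Constant learning rates

Let $\mathcal H$ be the reproducing kernel Hilbert space of $1+\varepsilon k_\varepsilon$, and let $h\in\mathcal H^{N_C}$ depend only on the initialization. Use a constant rate $\lambda$. Expand $\|O_{t+1}-O_0-h\|_{\mathcal H}^2$, and use convexity together with the bound on the diagonal of the kernel. Telescoping gives the standard estimate

$$
\frac1T\sum_{t<T}\mathbb E\mathcal L(O_t)\le\mathbb E\mathcal L(O_0+h)+\frac{\mathbb E\|h\|_{\mathcal H}^2}{2\lambda T}+C\lambda. \tag{12}
$$

Fix a constant vector $b$ and a function $w$ with $\langle w\rangle=0$. Let $h$ be the image of $v=w/\varepsilon+b-m_0$ under the integral operator of $1+\varepsilon k_\varepsilon$. Then

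$$
\mathbb E\|O_0+h-b-\mathcal Kw\|\to0,\qquad \|h\|_{\mathcal H}^2=|b-m_0|^2+\varepsilon\langle v\cdot\mathcal K_\varepsilon v\rangle .
$$

By Lemma 4.1(b), the functions $b+\mathcal Kw$ are dense. We can therefore make $\mathcal L(b+\mathcal Kw)$ arbitrarily close to $\mathcal L_{\rm Bayes}$, with $\mathbb E\|h\|^2_{\mathcal H}=O(1/\varepsilon)$. For small $\lambda$ and $T\gg1/\varepsilon$, some deterministic $t<T$ has arbitrarily small expected excess loss. Markov's inequality gives the last column of Theorem 5.2.

Now take $w=0$, and let $b$ attain $\mathcal L_{\rm const}$. Then $\mathbb E\|h\|_{\mathcal H}^2=O(1)$, so a bounded number of steps brings the expected loss arbitrarily close to $\mathcal L_{\rm const}$. At such times $\mathbb E\|u_t\|\to0$. Markov's inequality, applied to $\mathcal L(m_t)-\mathcal L_{\rm const}\ge0$, shows that all entries $\mathcal L_{\rm const}$ are attained.

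### D.2 Rebalancing by geometric decay

Let $m^*(u)$ minimize $m\mapsto\mathcal L(m+u)$, and put $\bar{\mathcal L}(u)=\mathcal L(m^*(u)+u)$. Fix $U\ge1$, and consider $\|u\|\le U$.

By (5), $m^*(u)$ is bounded. Since $|u|\le2U$ on at least three quarters of the inputs, the Hessian in $m$ is uniformly positive on bounded sets. Thus $m^*(u)$ is unique and Lipschitz in $u$. By convexity and (5), there is $M_*=M_*(U)\ge1$ such that

$$
m\cdot\nabla_m\mathcal L(m+u)\ge\mathcal L(m+u)-\mathcal L(u)\ge c_0|m|\qquad\text{when }|m|\ge M_*/4. \tag{13}
$$

Let $n=\lceil C_1\log\log(1/\varepsilon)\rceil$, with $C_1$ large. For $\varepsilon^{-1/2}\le M=O(1/\varepsilon)$, the *cool-down from $M$* is the following non-increasing schedule.

1. For each $i\ge0$ with $M_i=2^{-i}M>M_*$, take $n$ steps with $\lambda=2M_i/(c_0n)$.
2. Then take $\lceil n^{3/2}\rceil$ steps with $\lambda=1/n$.

It has $O(\log\gamma\log\log\gamma)$ steps, and its rates sum to $4M/c_0+O(\sqrt n)$.

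**Lemma D.1.** *Suppose that $|m|\le M$ at the start of a cool-down, and that (4) guarantees $\|u_t\|\le U$ throughout it. Then, at its end, $m-m^*(u)\to0$ in probability as $\gamma\to\infty$.*

*Proof.* Suppose stage $i$ starts with $|m|\le M_i$. We have

$$
|m-\lambda\hat r|\le|m|-\lambda\frac{m}{|m|}\cdot\hat r+\frac{\lambda^2}{|m|}.
$$

Let $|m|>M_i/4$, and let $n$ be large. By (13), the change in $|m|$ is then at most $-M_i/n$ plus a martingale difference bounded by $CM_i/n$. By the maximal Azuma–Hoeffding inequality, with probability at least $1-2e^{-cn}$, all partial sums of these differences in the stage are at most $M_i/16$ in absolute value.

On this event, $|m|$ cannot stay above $M_i/4$ throughout the stage. Starting from its last visit below that level, we find that the stage ends with

$$
|m|\le M_i/4+\sqrt2\lambda+M_i/8\le M_i/2 .
$$

There are $O(\log(1/\varepsilon))$ stages. For large $C_1$, they all succeed with probability tending to one, and leave $|m|\le M_*$.

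During the final part, $u$ moves by $O(\varepsilon\sqrt n)$. Compare $m$ with exact gradient descent at frozen $u$. That descent map is non-expansive, so the root-mean-square discrepancy $e_t$ satisfies

$$
e_{t+1}^2\le(e_t+C\varepsilon/\sqrt n)^2+2/n^2 .
$$

Its final value is $O(\varepsilon n+n^{-1/4})$. The exact iterates stay bounded, and by strong convexity they end within $Ce^{-c\sqrt n}$ of the minimizer. Here the constants depend on $U$. The Lipschitz continuity of $m^*$ completes the proof. ∎

In both applications below, $\varepsilon\Lambda_T$ is asymptotically bounded by a constant that does not depend on $M_*$ or $B$. We can therefore choose $U$ first, using (4) on the event $\varepsilon\|s_0\|\le1$.

**Attaining $\mathcal L_{\rm Hebb}$.** Run one cool-down from $M=c_0a_*/(4\varepsilon)$. Then $\varepsilon\Lambda_T\to a_*$. By Lemma D.1, $m_T$ is bounded and $\mathcal L(O_T)-\bar{\mathcal L}(u_T)$ is negligible. By (10) and Lemma C.4, $\|u_T-a_*H\|$ is negligible. Finally, $\bar{\mathcal L}(a_*H)=\mathcal L_{\rm Hebb}$. ∎

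### D.3 Restarts attain the Bayes loss

The function $\bar{\mathcal L}$ is convex and inherits the quadratic upper bound of $\mathcal L$. Its gradient $p(m^*(u)+u)-q$ is therefore $1$-Lipschitz, and it has mean zero. Fix $0<\tau\le1/\|\mathcal K\|$, and consider the ideal iteration

$$
u^{(0)}=0,\qquad u^{(j+1)}=u^{(j)}-\tau\mathcal K\nabla\bar{\mathcal L}(u^{(j)}). \tag{14}
$$

Let $\Pi$ subtract the mean, and put $S=(\Pi\mathcal K\Pi)^{1/2}$. Up to additive constants, (14) is the image under $S$ of gradient descent on the smooth convex function $w\mapsto\bar{\mathcal L}(Sw)$. Hence, for every $w$,

$$
\bar{\mathcal L}(u^{(J)})\le\bar{\mathcal L}(Sw)+\frac{\|w\|^2}{2\tau J}.
$$

By Lemma 4.1(b), the range of $S$ is dense among mean-zero functions. We may thus fix $J$, independently of $\gamma$ and $B$, with $\bar{\mathcal L}(u^{(J)})\le\mathcal L_{\rm Bayes}+\delta/2$.

The schedule starts with a cool-down from $\varepsilon^{-1/2}$, after which $\|u\|$ is negligible. It then repeats the following cycle $J$ times.

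1. Take one step with $\lambda=\tau/\varepsilon$.
2. Cool down from $M=B^{-1/4}/\varepsilon$.

At the start of a cycle, Lemma D.1 gives $g_t-\nabla\bar{\mathcal L}(u_t)\to0$, and hence $\langle g_t\rangle\to0$. By Chebyshev's inequality, the long step leaves $|m|\le M$ with probability $1-O(B^{-1/2})-o(1)$. Lemma D.1 therefore applies again.

The long step changes $u$ by $-\tau\mathcal K_\varepsilon g_t$, plus noise of expected norm $O(B^{-1/2})$. By (4), the cool-down changes $u$ by $O(B^{-1/4})+o(1)$. Each cycle thus performs one step of (14), up to a negligible error.

The map in (14) is Lipschitz and $J$ is fixed, so the final loss differs negligibly from $\bar{\mathcal L}(u^{(J)})$. The number of steps is $O(J\log\gamma\log\log\gamma)$. This completes the proof of Theorem 5.2. ∎

### D.4 Proof of Theorem 5.1.II

Take $\lambda=1$ and $T=\lceil A/(\varepsilon\sqrt B)\rceil$, with $A\ge1$ chosen below. Smoothness of the loss and (4) give

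$$
\mathbb E\mathcal L(O_{t+1})\le\mathbb E\mathcal L(O_t)-\tfrac12\mathbb E|\langle g_t\rangle|^2+C(B^{-1}+\varepsilon).
$$

Sum over $t$. For large $\gamma$, some $t\in[T/2,T]$ satisfies $\mathbb E|\langle g_t\rangle|\le CB^{-1/2}$.

Apply (10) at this time, so that $a=\varepsilon t\asymp A/\sqrt B$. Since $\|p(O_j)-p(m_j)\|\le\|u_j\|$, inequality (11) gives $\mathbb E\|\mathcal E\|\le Ca$. With probability at least $\frac12$, we therefore have

$$
|\langle g_t\rangle|\le CB^{-1/2},\qquad \|\mathcal E\|\le Ca,\qquad \|s_0\|+\|z_0\|\le C.
$$

On this event, $\|u_t\|\le Ca$ and $|p(m_t)-\bar q|\le Ca$. The classes are balanced, so $|m_t|\le Ca$ when $a$ is small. Expanding $p$ at zero gives $\langle g_t\rangle=\langle O_t\rangle/N_C+O(a^2)$. Together with (10), this yields

$$
\big\|O_t/a-\Pi H\big\|\le C\big(1/A+A/\sqrt B\big)+o(1).
$$

No coordinate of $\Pi H$ is maximal almost everywhere. Otherwise, since all coordinates have mean zero, they would coincide, and $\Pi H$ would vanish. Hence every output close enough to $\Pi H$ in $L^2$ has $\max_cG_c\le1-c$. Choose $A$ large, and then $B_0$ large. ∎

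### D.5 Proof of Proposition 5.3

Let $\xi$ be uniform. For small $\beta>0$, take

$$
q_1(\xi)=\tfrac12+\beta\xi_1+\big(\tfrac12-2\beta\big)\operatorname{sgn}\sin(j\xi_2).
$$

The classes are balanced, and the less likely label has probability between $\beta$ and $3\beta$. So $\mathcal L_{\rm Bayes}\to0$ as $\beta\to0$, uniformly in $j$.

For fixed $\beta$ and $j\to\infty$, $q$ converges weakly to the task with $q_1^\infty=\frac12+\beta\xi_1$. The operator $\mathcal K$ is compact, so $H$ converges strongly to a non-constant function. By (5), the minimizers defining $\mathcal L_{\rm Hebb}$ stay bounded. The loss is affine in $q$, so $\liminf_j\mathcal L_{\rm Hebb}$ is at least the Bayes loss of $q^\infty$. That loss is $\log2-O(\beta^2)$. Choose $\beta$ small, and then $j$ large. ∎

## E Finite width: proof of Theorem 5.4

Use labels in $\{0,1\}$, so that $r=(1+e^{-f})^{-1}-y\in[-1,1]$. For one node, put $b=Kw$ and $\alpha=Ka$, and let $\chi$ be the indicator of $h>0$. With a hat denoting the batch mean, a step of SGD is

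$$
\alpha\leftarrow\alpha-\kappa\,\widehat{rh},\qquad
b\leftarrow b-\kappa\alpha\,\widehat{r\chi},\qquad
v\leftarrow v-\kappa K^{-2}\alpha\,\widehat{r\chi\xi}.
$$

Define

$$
A_t^\pm=\prod_{s<t}(1\mp\kappa\hat r_s),\qquad A_t=\sqrt{A_t^+A_t^-}.
$$

The sequence $A_t$ is non-increasing. Let $t_*$ be the first time with $KA_t\le(\log K)^2$.

We always have $A_{t+1}\ge A_t/2$. Given the inputs of a batch, one of the two constant labelings gives $|\hat r_t|\ge\frac12$, and this labeling has probability at least $q_*^B$. Hence $t_*\asymp\log K$ with probability tending to one.

For each node, set $\varrho=1+|w(0)|+|v(0)|+|\alpha(0)|$. Since $N\ge K^2$, we also have $\sum_j\varrho_j^2\le CN$ and $\sum_jw_j(0)_+^2\asymp N$ with probability tending to one. We work on these events.

We prove by induction on $t\le t_*$ that

$$
\tfrac17\le A_t^+/A_t^-\le7, \tag{15}
$$

and that every node satisfies

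$$
\Big|\alpha-\frac{A_t^+-A_t^-}2Kw(0)_+\Big|+\Big|b_+-\frac{A_t^++A_t^-}2Kw(0)_+\Big|\le C\varrho\log K. \tag{16}
$$

**From (15) to (16).** At earlier times, (16) gives $|\alpha|\le C\varrho K$. Hence $v$ has moved by $O(\varrho\log K/K)$, and $|v|\le2\varrho$. Call the node *active* if $b>2\varrho$, *dead* if $b<-2\varrho$, and *marginal* otherwise. A dead node never moves again.

An active step multiplies $b\pm\alpha$ by $1\mp\kappa\hat r$ and adds $O(\varrho)$. By (15), any $i$ consecutive active steps therefore act on $(b,\alpha)$ as a linear map of norm at most $7$, plus an error $O(\varrho i)$. This linear map multiplies $\alpha^2-b^2$ by a number in $(0,1]$.

This proves (16) up to and including the first time at which the node is not active. At that time $b\le2\varrho$, so both main terms in (16) are $O(\varrho\log K)$, and so is $\alpha$. The main terms remain that small, because $A_t$ is non-increasing. It remains to bound $|\alpha|+b_+$ afterwards.

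A marginal step at time $s$ sends $(b,\alpha)$ to $(\vartheta\alpha,\alpha)+O(\varrho)$, with $|\vartheta|\le1$. At each later time $s'$, up to and including the next marginal time, we thus have

$$
(b,\alpha)=(\tilde b,\tilde\alpha)+O(\varrho(s'-s)),\qquad
|\tilde b|+|\tilde\alpha|\le C|\alpha(s)|,\qquad
\tilde\alpha^2-\tilde b^2\le\alpha(s)^2 .
$$

If $s'$ is marginal, then $\tilde b=O(\varrho(s'-s))$. Hence $|\alpha(s')|\le|\alpha(s)|+C\varrho(s'-s)$. Summing these bounds controls $\alpha$ at all marginal times, and the display controls the times in between. This proves (16).

**From (16) to (15) at the next time.** We have $h=b_++O(\varrho)$. Uniformly in $\xi$, it follows that

$$
Kf(\xi)=\frac{(A_t^+)^2-(A_t^-)^2}{4}K^2\sum_jw_j(0)_+^2+O\big(NKA_t\log K+N\log^2K\big).
$$

Suppose that $t<t_*$ and $A_t^+/A_t^-\ge2$. Then the first term dominates, and $f\ge K$ everywhere. Thus $\hat r_t\ge-e^{-K}$, and the ratio grows by a factor of at most $1+2e^{-K}$.

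If the ratio is below $2$, one step takes it to at most $6$. It therefore never exceeds $6(1+2e^{-K})^{t_*}\le7$. The lower bound is symmetric, and the induction is complete.

**Conclusion.** For $t\le t_*$ we have $KA_t\gg\log K$, so (16) gives

$$
\sum_j\langle h_j\rangle^2\asymp NK^2A_t^2 .
$$

The denominator of $\gamma_t$ is at most $\sum_j|v_j|^2\le CN$. By the law of large numbers, a positive fraction of the nodes have $w(0)\ge1$, $\varrho\le C$ and $\operatorname{Var}_\xi(v(0)\cdot\xi)\ge c$. These nodes stay active, and their weights $v$ move by $o(1)$. So the denominator is also at least $cN$. Hence $\gamma_t\asymp K^2A_t^2$, which is the claim. ∎

## F Limitations

Theorems 5.1 and 5.2 concern the tangent-kernel limit, in which the width diverges before $\gamma$ does. They assume fresh examples, some label noise, a sufficiently large batch, and a schedule fixed in advance. They do not cover adaptive optimizers or IGB produced by max pooling. For arbitrary schedules, a factor $\log\log\gamma$ separates the upper and lower bounds.

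Theorem 5.4 shows that finite networks have a further way to absorb IGB, so our lower bounds should not be assumed to hold when features move. That theorem treats one hidden layer and two classes, and it controls the level of IGB, not the final loss. Whether training can similarly remove the IGB produced by depth remains open.
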